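# A Short Proof of the Discrepancy Bound for Quasi-Monte Carlo Simulation of Multidimensional Markov Chains

Claude

*Autonomous unpublished manuscript*

**Summary.** El Haddad, Lécot and L'Ecuyer bounded the worst-case discrepancy of a quasi-Monte Carlo (QMC) method that advances $N$ sorted copies of a Markov chain on a discrete $s$-dimensional space. They assume that a transition changes at most one coordinate, that certain transition probabilities have bounded variation, and that the transition operator sends indicators of lower orthants to functions of variation at most 1. We give a short, complete proof of their bound, with an explicit constant, using one telescoping identity and a count of cells. The printed statement needs two corrections, which we justify by counterexamples: the constant depends on the assumed variation bounds, and when a coordinate is bounded above, the orthants must be allowed to reach its largest value.

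**Keywords.** Markov chains, quasi-Monte Carlo, discrepancy, nets.

## 1 Introduction

The law of a Markov chain with many states is usually estimated from $N$ independent sample paths, with an error of order $N^{-1/2}$. One can instead advance all the paths together, sorting them before each step and drawing their moves from a low-discrepancy point set. Lécot and Tuffin [LT04] analyzed this method in dimension one, and randomized versions were studied in [LLT08].

El Haddad, Lécot and L'Ecuyer [ELL08] extended the method to dimension $s$. Their main result, Proposition 1, bounds the growth of the discrepancy when one coordinate moves at a time and suitable variation bounds hold. Later papers treat other settings: continuous state spaces [ELLN10], stratified random points [ELL23], and Metropolis–Hastings chains with scrambled nets and Hilbert sorting [DDPZ26].

The proof in [ELL08] is given in outline, and our comparison is with that outline. It rests on three auxiliary results: a Koksma–Hlawka inequality modeled on [Zar68], a variation inequality for nested partitions modeled on [Lec96], and an estimate for nets from [Nie87]. The error of one step is written as the local discrepancy of a subset of the unit cube. This subset is then cut into $s+1$ pieces, which are estimated separately.

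The proof given here needs neither that decomposition nor the estimate for nets. Whether a copy lands in a given orthant is decided by $3s$ comparisons, and we count the cells of a single grid on which one of these comparisons can change its outcome. On all other cells the error is zero. The two variation inequalities that we need follow from the same telescoping identity. No outside result is used.

Several ideas are borrowed. The error recursion and the scale of the grid come from [ELL08]. The telescoping identity is Abel summation, as in [Zar68], read as a discrete case of the correspondence between variation and signed measures of Aistleitner and Dick [AD15]. The oscillation estimate in Lemma 2 plays the role of [ELL08, Lemma 3] and its predecessor in [Lec96]. Bounding an error cell by cell is classical (see [Nie03]), and boundary counts are used for the randomized methods in [LLT08, DDPZ26]. Our contribution is the short route through these ideas.

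Section 2 recalls the method, Section 3 contains two lemmas, and Section 4 proves the bound. Section 5, which the proof does not use, gives the counterexamples and an extension to lattice walks.

## 2 The method

The state space is $\mathbf E=E_1\times\dots\times E_s$, with $E_r\subseteq\mathbb Z$. After an increasing relabeling, each $E_r$ is a finite or infinite interval of integers. Put $M_r=\sup E_r$. The chain has transition matrix $\mathcal P=(p(\mathbf i,\mathbf j))$ and law $\lambda_n=\lambda_0\mathcal P^n$ at time $n$.

For each state $\mathbf i$, the interval $I=[0,1)$ is partitioned into half-open intervals $[x,x+p(\mathbf i,\mathbf j))$, one for each possible successor $\mathbf j$. We write $\mathbf j(\mathbf i,u)$ for the successor whose interval contains $u$. Thus, for bounded $w$,

$$\mathcal Pw(\mathbf i)=\int_0^1 w(\mathbf j(\mathbf i,u))\,du .$$

Fix integers $b\ge2$ and $t,d_1,\dots,d_s\ge0$, and set

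$$m=d_1+\dots+d_s,\qquad N=b^m,\qquad \mathcal K=\prod_{r=1}^s\{0,\dots,b^{d_r}-1\}.$$

The method starts from a list $\Xi_0$ of $N$ states. It passes from $\Xi_n$ to $\Xi_{n+1}$ in two stages.

*Sorting.* The members of $\Xi_n$ are labeled $\mathbf i_{\mathbf k}=(i_{\mathbf k,1},\dots,i_{\mathbf k,s})$, $\mathbf k\in\mathcal K$, so that for each $r$,

$$k_1=l_1,\ \dots,\ k_{r-1}=l_{r-1},\ k_r<l_r\quad\Longrightarrow\quad i_{\mathbf k,r}\le i_{\mathbf l,r}. \tag{1}$$

*Moving.* An *elementary interval* is a product of intervals of the form $[ab^{-e},(a+1)b^{-e})\subseteq I$, with integers $a,e\ge0$. Each step takes the next $N$ points of a $(t,s+1)$-sequence in base $b$, chosen so that their projection on the first $s$ axes is a $(0,m,s)$-net. We use only two properties of these $N$ points, both immediate from the definitions of nets and sequences.

- If $m>t$, an elementary interval in $I^{s+1}$ of volume $v\ge b^{t-m}$ contains exactly $Nv$ of them.
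- For each $\mathbf k\in\mathcal K$, exactly one of them lies in $\mathcal I_{\mathbf k}\times I$, where $\mathcal I_{\mathbf k}=\prod_r[k_rb^{-d_r},(k_r+1)b^{-d_r})$.

Let $u_{\mathbf k}$ be the last coordinate of the point in $\mathcal I_{\mathbf k}\times I$. The list $\Xi_{n+1}$ consists of the states $\mathbf j(\mathbf i_{\mathbf k},u_{\mathbf k})$.

## 3 Discrepancy, variation and cells

*Discrepancy.* For $\mathbf h\in(\mathbb Z\cup\{\infty\})^s$, let $\chi_{\mathbf h}$ be the indicator of the orthant

$$F_{\mathbf h}=\{\mathbf i\in\mathbf E: i_r<h_r\text{ for all }r\}.$$

Let $\mathbf H=\prod_r H_r$, where $H_r=E_r$ if $M_r=\infty$ and $H_r=E_r\cup\{M_r+1\}$ otherwise. For a list $\Xi$ of $N$ states, a distribution $\lambda$ and a bounded function $w$, put

$$D(w;\Xi,\lambda)=\frac1N\sum_{\mathbf i\in\Xi}w(\mathbf i)-\sum_{\mathbf i\in\mathbf E}\lambda\{\mathbf i\}w(\mathbf i),\qquad D^*(\Xi,\lambda)=\sup_{\mathbf h\in\mathbf H}|D(\chi_{\mathbf h};\Xi,\lambda)|.$$

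Every nonempty orthant is an increasing union of orthants with corners in $\mathbf H$. Hence $|D(\chi_{\mathbf g};\Xi,\lambda)|\le D^*(\Xi,\lambda)$ for all $\mathbf g\in(\mathbb Z\cup\{\infty\})^s$.

*Variation.* Let $G_r=\{g\in E_r:g-1\in E_r\}\cup\{\infty\}$. For $g\in G_r$, define

$$A^r_gw=w|_{i_r=g-1}-w|_{i_r=g}\quad(g<\infty),\qquad A^r_\infty w=w|_{i_r=M_r},$$

where the last expression is a limit if $M_r=\infty$. For $\mathbf g\in\mathbf G=\prod_rG_r$, let $\alpha_{\mathbf g}(w)$ be the number $A^1_{g_1}\cdots A^s_{g_s}w$. The *upper variation* of $w$ is

$$V^*(w)=\sum_{\mathbf g\in\mathbf G,\ \mathbf g\ne(\infty,\dots,\infty)}|\alpha_{\mathbf g}(w)|.$$

Grouping the terms by the set $\{r:g_r<\infty\}$ gives the definition in [ELL08], namely the sum of the Vitali variations on the faces through $(M_1,\dots,M_s)$. As there, a bound on $V^*(w)$ presupposes that the limits exist. Clearly $V^*$ is a seminorm.

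**Lemma 1.** *If $V^*(w)<\infty$, then*

$$w=\sum_{\mathbf g\in\mathbf G}\alpha_{\mathbf g}(w)\,\chi_{\mathbf g}, \tag{2}$$

*and consequently $|D(w;\Xi,\lambda)|\le V^*(w)\,D^*(\Xi,\lambda)$.*

*Proof.* Telescoping in the variable $i_r$ gives $w=\sum_{g\in G_r,\ g>i_r}A^r_gw$. Applying this for $r=s,\dots,1$ gives (2). The coefficients are absolutely summable, so $D$ may be applied term by term. The term with $\mathbf g=(\infty,\dots,\infty)$ is constant and contributes zero. ∎

*Cells.* Put

$$L=b^{\lfloor(d_s-t)/2\rfloor},\qquad \varepsilon=\frac1{b^{d_1}}+\dots+\frac1{b^{d_{s-1}}}+\frac1L,$$

and suppose that $L>1$. Divide the range of $k_s$ into $L$ equal runs of consecutive integers. A *block* $B\subseteq\mathcal K$ is obtained by fixing $k_1,\dots,k_{s-1}$ and letting $k_s$ range over one run. The blocks form an array of shape $b^{d_1}\times\dots\times b^{d_{s-1}}\times L$.

A *cell* is a product $B\times J$, where $B$ is a block and $J$ is one of the $L$ intervals $[\ell/L,(\ell+1)/L)\subseteq I$. The set $\bigl(\bigcup_{\mathbf k\in B}\mathcal I_{\mathbf k}\bigr)\times J$ is an elementary interval of volume $b^{d_s-m}L^{-2}\ge b^{t-m}$. Therefore

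$$\text{all cells contain the same number of pairs }(\mathbf k,u_{\mathbf k}). \tag{3}$$

Given states sorted as in (1), we use two terms.

- A corner $\mathbf g$ *splits* $B$ if, for some $r$, the outcome of the comparison $i_{\mathbf k,r}<g_r$ is not constant on $B$.
- A function $w$ *crosses* $B\times J$ if $J$ meets the interval $[\min_{\mathbf k\in B}w(\mathbf i_{\mathbf k}),\max_{\mathbf k\in B}w(\mathbf i_{\mathbf k})]$.

On a cell that $w$ does not cross, the comparison $u<w(\mathbf i_{\mathbf k})$ has a constant outcome.

**Lemma 2.** *(a) Any $\mathbf g$ splits at most a fraction $\varepsilon$ of the blocks.*

*(b) If $V^*(w)<\infty$, then $w$ crosses at most a fraction $\varepsilon V^*(w)+2/L$ of the cells.*

*Proof.* (a) Take a line of the array of blocks in direction $r$. By (1), the $r$th coordinates of the states in any block of this line are at most those in any later block. So $i_{\mathbf k,r}<g_r$ has both outcomes in at most one block of the line. This is a fraction $b^{-d_r}$ of the line if $r<s$, and $1/L$ if $r=s$. Summing over $r$ gives (a).

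(b) By (2),

$$\max_{\mathbf k\in B}w(\mathbf i_{\mathbf k})-\min_{\mathbf k\in B}w(\mathbf i_{\mathbf k})\le\sum_{\mathbf g\text{ splits }B}|\alpha_{\mathbf g}(w)|.$$

The corner $(\infty,\dots,\infty)$ splits no block, so by (a) the average of the right side over all blocks is at most $\varepsilon V^*(w)$. Finally, an interval of length $\omega$ meets at most $L\omega+2$ of the $L$ intervals $J$. ∎

## 4 Convergence analysis

We make the assumptions of [ELL08, Section 4]. First,

$$p(\mathbf i,\mathbf j)=0\quad\text{if }\mathbf i\text{ and }\mathbf j\text{ differ in two or more coordinates}. \tag{4}$$

The intervals that define $\mathbf j(\mathbf i,u)$ are laid out from left to right as follows. The interval for staying at $\mathbf i$ comes first. Next come the moves in coordinate 1, by increasing value of $j_1$, then the moves in coordinate 2, and so on.

Let $q(\mathbf i)=p(\mathbf i,\mathbf i)$. Let $p_r(\mathbf i)$ be the probability that coordinate $r$ changes, and $p_{h,r}(\mathbf i)$ the probability that it changes to a value less than $h$. We assume that, for $1\le r\le s$ and $h\in E_r$,

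$$V^*(q)\le c_0,\qquad V^*(p_r)\le c_{1,r},\qquad V^*(p_{h,r})\le c_{2,r}, \tag{5}$$

and we put $c=c_0+\sum_r(c_{1,r}+c_{2,r})$.

**Proposition 1.** *Assume (4), (5) and the above layout, and suppose that $V^*(\mathcal P\chi_{\mathbf h})\le1$ for all $\mathbf h\in\mathbf H$. Then, for all $n\ge0$,*

$$D^*(\Xi_n,\lambda_n)\le D^*(\Xi_0,\lambda_0)+\frac{4sn}{b^{\lfloor(d_s-t)/2\rfloor}}+(1+2sc)\,n\left(\frac1{b^{d_1}}+\dots+\frac1{b^{d_{s-1}}}+\frac1{b^{\lfloor(d_s-t)/2\rfloor}}\right).$$

*Proof.* Since $D^*\le1$, we may assume that $L>1$. Fix $n$ and $\mathbf h\in\mathbf H$, sort $\Xi_n$, and put $\varphi(\mathbf k,u)=\chi_{\mathbf h}(\mathbf j(\mathbf i_{\mathbf k},u))$. Then

$$D(\chi_{\mathbf h};\Xi_{n+1},\lambda_{n+1})=D(\mathcal P\chi_{\mathbf h};\Xi_n,\lambda_n)+e,\qquad e=\frac1N\sum_{\mathbf k\in\mathcal K}\Bigl(\varphi(\mathbf k,u_{\mathbf k})-\int_0^1\varphi(\mathbf k,u)\,du\Bigr).$$

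By Lemma 1, the first term is at most $D^*(\Xi_n,\lambda_n)$ in absolute value. By induction on $n$, it suffices to show that $|e|\le4s/L+(1+2sc)\varepsilon$.

For $1\le r\le s$, define the thresholds

$$a_r=q+p_1+\dots+p_{r-1},\qquad a_r'=a_r+p_{h_r,r}.$$

Each has variation at most $c$ by (5), noting that $p_{h_r,r}=p_r$ when $h_r=M_r+1$. By (4) and the layout, $\mathbf j(\mathbf i,u)\in F_{\mathbf h}$ exactly when

- $u<a_1(\mathbf i)$ and $i_\ell<h_\ell$ for all $\ell$, or
- for some $r$, $a_r(\mathbf i)\le u<a'_r(\mathbf i)$ and $i_\ell<h_\ell$ for all $\ell\ne r$.

Call a cell $B\times J$ *bad* if $\mathbf h$ splits $B$ or one of the $2s$ thresholds crosses $B\times J$. On any other cell, all the comparisons just listed have constant outcomes, so $\varphi$ is constant.

By (3), $e$ is the average over all cells of the difference between two means of $\varphi$: its mean over the pairs $(\mathbf k,u_{\mathbf k})$ in the cell, and its mean over the whole cell. This difference vanishes when $\varphi$ is constant on the cell, and it always lies in $[-1,1]$. Hence $|e|$ is at most the fraction of bad cells, and Lemma 2 gives

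$$|e|\le\varepsilon+2s\Bigl(c\varepsilon+\frac2L\Bigr)=\frac{4s}L+(1+2sc)\varepsilon. \qquad ∎$$

This is the inequality of [ELL08, Proposition 1], with $C(s)=1+2sc$ and with $4s$ in place of $4s+1$. If every $E_r$ is unbounded above, then $\mathbf H=\mathbf E$, and our definitions and hypotheses agree with theirs. Otherwise they write $\mathbf h\in\mathbf E$ where we write $\mathbf h\in\mathbf H$. Section 5.1 shows that this change is needed, and Section 5.2 shows that $C(s)$ must depend on the bounds in (5).

The convergence rate stated in [ELL08] follows. For $m\ge t$, let $d=\lfloor(m-t)/(s+1)\rfloor$, and choose $d_1=\dots=d_{s-1}=d$ and $d_s=m-(s-1)d$. Then $L\ge b^d$ and $\varepsilon\le sb^{-d}$. For fixed $b,t,s,c$, we obtain

$$D^*(\Xi_n,\lambda_n)\le D^*(\Xi_0,\lambda_0)+\mathcal O\bigl(nN^{-1/(s+1)}\bigr).$$

## 5 Examples

In Sections 5.1 and 5.2, we take a Sobol' sequence in base 2 and let every $d_r$ tend to infinity. For a fixed constant $C(s)$ and fixed $n$, the terms added to $D^*(\Xi_0,\lambda_0)$ then tend to zero.

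### 5.1 Coordinates that are bounded above

*The discrepancy must use $\mathbf H$.* On $\{0,1\}^2$, consider the deterministic chain $(x,y)\mapsto(x,0)$. Each $\mathcal P\chi_{\mathbf h}$ is zero or the indicator of $\{i_1<h_1\}$, so all the hypotheses hold. Concentrate $\lambda_0$ at $(0,1)$ and place every copy at $(1,1)$. The only nonempty orthant with corner in $\mathbf E$ is $\{(0,0)\}$. A discrepancy defined with $\mathbf h\in\mathbf E$ therefore equals 0 at time 0 and 1 at time 1, which contradicts the bound.

*The hypothesis must use $\mathbf H$ too.* On $\{0,1,2,3\}\times\{0,1\}$, consider the deterministic moves

$$(2,1)\mapsto(0,1)\mapsto(0,0),\qquad(1,0)\mapsto(3,0),\qquad(2,0)\mapsto(3,0),$$

with all other states fixed. For $\mathbf h\in\mathbf E$, the function $\mathcal P\chi_{\mathbf h}$ is zero or the indicator of $\{i_1=0\}$, so its variation is at most 1. Concentrate $\lambda_0$ at $(2,1)$, and divide the copies equally between $(1,1)$ and $(3,1)$. Then $D^*(\Xi_0,\lambda_0)=1/2$, while $D^*(\Xi_2,\lambda_2)=1$.

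### 5.2 Dependence of the constant on the variation bounds

Take $s=1$ and $\mathbf E=\{0,1,2,\dots\}$. Let $\Xi_0=(1,\dots,N)$ and let $\lambda_0$ be uniform on these states, so that $D^*(\Xi_0,\lambda_0)=0$. At the first step, the copy in state $i$ receives the number $u_{i-1}$.

Make 0 absorbing. From $i\ge1$, the chain goes to 0 with probability $1/2$, stays with probability $q(i)$, and goes to $i+1$ otherwise. Choose $q(i)=1/2$ if $i\le N$ and $u_{i-1}<1/2$, and $q(i)=0$ for all other $i\ge1$.

Each $\mathcal P\chi_h$ is nonincreasing with values in $[0,1]$, so its variation is at most 1. Condition (5) holds with finite constants that depend on $N$, because $q$ has finite support, $p_1=1-q$, and $p_{h,1}=\mathcal P\chi_h-q\chi_h$.

The interval for the move from $i$ to 0 is $[q(i),q(i)+1/2)$, which by construction misses $u_{i-1}$. No copy reaches 0 at the first step, although $\lambda_1\{0\}=1/2$. Thus $D^*(\Xi_1,\lambda_1)\ge1/2$ for every $N$, and no constant depending on $s$ alone works for all chains.

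### 5.3 Lattice walks

The same count applies to some chains that violate (4). Let $\mathbf E=\mathbb Z^s$, and suppose that

$$\mathbf j(\mathbf i,u)=\mathbf i+\mathbf v_\kappa\quad\text{for }a_{\kappa-1}(\mathbf i)\le u<a_\kappa(\mathbf i),\qquad1\le\kappa\le K.$$

Here the jumps $\mathbf v_\kappa\in\mathbb Z^s$ are fixed, $0=a_0\le\dots\le a_K=1$, and $V^*(a_\kappa)\le c$. Suppose also that $V^*(\mathcal P\chi_{\mathbf h})\le1$ for all $\mathbf h\in\mathbb Z^s$.

Now $\varphi$ is constant on a cell unless one of the $K$ corners $\mathbf h-\mathbf v_\kappa$ splits its block or one of $a_1,\dots,a_{K-1}$ crosses it. Lemma 2 gives $|e|\le K\varepsilon+(K-1)(c\varepsilon+2/L)$. Since $1/L\le\varepsilon$, the same induction yields

$$D^*(\Xi_n,\lambda_n)\le D^*(\Xi_0,\lambda_0)+K(c+3)\,n\,\varepsilon.$$

If the jump probabilities are constant, we may take $c=0$. The hypothesis on $\mathcal P\chi_{\mathbf h}$ then holds automatically, since this function is a convex combination of orthant indicators. This covers the discrepancy of the four-jump binomial lattice of [ELL08, Section 5.2], in logarithmic coordinates, when each step is driven by a single uniform number.

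## 6 Conclusion

Under the hypotheses of Proposition 1, the error created in one step is at most the fraction of cells on which some comparison changes its outcome. Sorting makes this fraction small for orthants, and telescoping carries the estimate over to functions of bounded variation. The resulting exponent $1/(s+1)$ is that of [ELL08]. The argument does not explain the faster convergence observed in their experiments.
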